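# Optimal Noise Tolerance Under Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifier learning when each label is flipped with an unknown probability that depends on the feature vector and lies in an interval $[\alpha,\beta]$, where $\beta<1/2$. Manwani and Sastry showed that risk minimization under 0-1 loss is unaffected by such noise if the noise is uniform, or if the best noise-free error $R^*$ in the family of classifiers is zero. Without these assumptions, the known guarantee is $\kappa R^*$, where $\kappa=(1-2\alpha)/(1-2\beta)$. We give an explicit loss function whose minimization over the convex hull of the family yields error at most $\frac{1+\kappa}{2}R^*$. This halves the worst-case excess error, and we prove that no learning rule has a smaller factor. For $1<\kappa\le3$, the squared error loss also attains the optimum. Finally, we characterize the optimal factor for any number of classes and any compact convex noise model, and show that it is again $\frac{1+\kappa}{2}$ for two standard multiclass models.

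## I. Introduction

Training labels are often wrong, and some examples are more likely to be mislabeled than others. In addition, the family of classifiers that one searches seldom contains the true labeling rule. Each difficulty is well understood when it occurs alone. This paper determines what can be achieved when they occur together.

The starting point is the main theorem of Manwani and Sastry [1]. It states that minimizing the noisy risk under 0-1 loss gives a classifier with the best noise-free error $R^*$, provided that the noise is uniform or that $R^*=0$. They also show by an example that the conclusion can fail otherwise. Ghosh, Manwani and Sastry [2] later bounded the error in the general case by $R^*/(1-2\beta)$, where $\beta$ is the largest noise rate. To our knowledge, this has remained the best distribution-free multiplicative guarantee.

We show that the optimal guarantee is $(1-\beta)R^*/(1-2\beta)$. If the rates are also known to be at least $\alpha$, it is $(1-\alpha-\beta)R^*/(1-2\beta)$. For example, with noise rates of up to 40%, the bound $5R^*$ becomes $3R^*$, and no method can lower it further. The optimum is attained by risk minimization under a new loss function. The method uses the interval of noise rates, and its output need not belong to the original family. We prove that both features are necessary.

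Section II reviews earlier work and sets up the problem. Section III gives the main theorem and the matching lower bounds. Section IV treats several classes and general noise models, and Section V concludes.

## II. Approximately Noise Tolerant Learning

The theorem of [1] was extended to symmetric loss functions in [2] and to several classes in [3]. Both papers give a multiplicative bound for the case $R^*>0$. The linear loss tolerates uniform noise [4], and known class-conditional noise can be removed by correcting the loss [5]. Under instance-dependent noise, consistency is possible when the family is rich enough to approach the Bayes classifier [6]. For instance- and label-dependent noise, [7] and [8] give additive bounds under which ordinary empirical risk minimization is minimax optimal, or nearly so, in order of magnitude. These results do not determine the best multiple of $R^*$.

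The closest work in technique is that of Blanc [9], which builds on [10]. There the target belongs to the family, and an adversary corrupts a given fraction of the data. Blanc obtains optimal error rates in three steps: he bounds the error by an observable quantity that is linear in the target, predicts through a randomized nonlinear function of a mixture of classifiers, and finds the mixture by repeated weighted risk minimization. He also uses randomized rounding, and shows that outputs from outside the family are necessary. Our two-class method has the same outline, although the noise model, the benchmark and the loss function are different. A similar gap between the factors achievable inside and outside a family is known in density estimation [11].

We use the model of [1]. A *problem* consists of a distribution $P$ on a Euclidean feature space, noise-free labels $y_x\in\{-1,1\}$, and noise rates $\eta_x\in[\alpha,\beta]$, where $0\le\alpha\le\beta<1/2$. The learner sees $N$ independent pairs $(x,\hat y)$. Here $x\sim P$, and $\hat y$ equals $-y_x$ with probability $\eta_x$ and $y_x$ otherwise.

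Let $\mathcal F$ be a nonempty family of $\{-1,1\}$-valued classifiers, subject to the usual measurability conditions. For real-valued classifiers, take their signs. Put
$$R(f)=P[f(x)\ne y_x],\qquad R^*=\inf_{f\in\mathcal F}R(f).$$
For a randomized classifier, $R$ also averages over its randomization. We write
$$w_0=1-2\beta,\qquad w_1=1-2\alpha,\qquad \kappa=\frac{w_1}{w_0},$$
$$c=\frac{1+\kappa}{2}=\frac{1-\alpha-\beta}{1-2\beta},\qquad \rho=\beta-\alpha=(c-1)w_0 .$$

**Definition 1.** A learning rule, possibly randomized, with output $\hat f_N$ has *factor* $\gamma\ge1$ if
$$\limsup_{N\to\infty}\ \sup_{\text{problems}}\big(E\,R(\hat f_N)-\gamma R^*\big)\le0 .$$

Factor 1 corresponds to noise tolerance in the sense of [1]. The supremum expresses the usual requirement that the sample size not depend on the problem. Without it, a universally consistent rule would eventually learn $y_x$ itself, and $\mathcal F$ would play no role.

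## III. Optimal Noise Tolerance of Risk Minimization

### A. 0-1 Loss Function

We first recall the argument of [2], keeping track of $\alpha$. The noisy 0-1 risk of $f$ is
$$E[\eta_x]+E\big[(1-2\eta_x)I_{\{f(x)\ne y_x\}}\big].$$
The second term lies between $w_0R(f)$ and $w_1R(f)$, so a minimizer over $\mathcal F$ has error at most $\kappa R^*$. By uniform convergence, empirical risk minimization has factor $\kappa$ whenever $\mathcal F$ has finite VC dimension.

**Example 1.** Let $\mathcal F$ consist of the two constant classifiers, and let $1<\kappa'<\kappa$. Take a positive point with noise rate $\beta$ and a negative point with noise rate $\alpha$, with probabilities in the ratio $\kappa':1$. Since $\kappa'w_0<w_1$, the noisy risk is minimized by predicting $-1$, which has error $\kappa'R^*$. Thus the analysis of the 0-1 loss cannot be improved.

### B. A Loss Function With the Optimal Factor

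For $v\in[-1,1]$, let $T(v)$ be the point of $[-1/c,1/c]$ nearest to $v$. Define
$$\theta(v)=\frac{1+|T(v)|}{1+|v|},\qquad \psi(v)=\theta(v)\big(1-\rho T(v)\big),\qquad \phi(v)=\int_v^1\psi(t)\,dt .$$
Let $\mathcal U$ be the set of finite convex combinations of members of $\mathcal F$. The loss of $u\in\mathcal U$ on an example $(x,\hat y)$ is $\phi(\hat y u(x))$. It is a decreasing function of the margin, quadratic on $[-1/c,1/c]$ and logarithmic outside this interval. The noisy risk is
$$R^\eta_\phi(u)=E\,\phi(\hat yu(x)).$$

With $u$ we associate the classifier $h_u$ that predicts $+1$ at $x$ with probability $\frac12\big(1+cT(u(x))\big)$. It follows the weighted majority vote when $|u(x)|\ge1/c$, and randomizes otherwise. Corollary 1 below removes this randomization.

The rate at which the risk decreases when $u$ moves towards $f$ is
$$D(u,f)=E\big[\psi(\hat yu(x))\,\hat y\,(f(x)-u(x))\big].$$
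Let $D_N(u,f)$ be the corresponding average over the training sample.

**Theorem 1.** *Assume $\eta_x\in[\alpha,\beta]$ for all $x$.*

*(i) Every minimizer $u$ of $R^\eta_\phi$ over $\mathcal U$ satisfies*
$$R(h_u)\le cR^*=\frac{1-\alpha-\beta}{1-2\beta}\,R^* .$$
*More generally, if $R^\eta_\phi(u)$ is within $\varepsilon$ of its infimum, then $R(h_u)\le cR^*+\sqrt{2\varepsilon}/w_0$.*

*(ii) Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, every $u\in\mathcal U$ with $\max_{f\in\mathcal F}D_N(u,f)\le N^{-1/2}$ satisfies*
$$R(h_u)\le cR^*+\frac{C}{1-2\beta}\sqrt{\frac{d+\ln(1/\delta)}{N}},$$
*where $C$ is an absolute constant. Every minimizer of the empirical $\phi$-risk is such a $u$. One such $u$ can be found with at most $24N+1$ minimizations of a weighted empirical 0-1 risk over $\mathcal F$. In particular, the resulting rule has factor $c$.*

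*Proof.* For $v\in[-1,1]$, $s\in\{-1,1\}$ and $k\in[1,2c-1]$, we have
$$\big(k-(c-1)v\big)(s-v)\ \ge\ 1-cv-c(1-s)+(c-1)v^2. \tag{1}$$
Indeed, the left side is smallest at $k=1$ when $s=1$, and at $k=2c-1$ when $s=-1$. At these values the two sides are equal.

Put $G=k-(c-1)T(v)$, so that $G\ge1/c>0$. We claim that
$$\theta(v)\,G\,(s-v)\ \ge\ 1-cT(v)-c(1-s). \tag{2}$$
If $s=1$ and $v>1/c$, the right side is zero and the left side is nonnegative. In all other cases $\theta(v)(s-v)\ge s-T(v)$, as follows.

- If $|v|\le1/c$, the two quantities are equal.
- If $|v|>1/c$ and $sv<0$, both equal $s(1+1/c)$.
- If $s=-1$ and $v<-1/c$, then $-\theta(v)(1+v)\ge-(1+v)\ge-1-T(v)$.

Multiplying by $G$ and applying (1) at the point $T(v)$ proves (2).

Now fix $x$ and take $v=y_xu(x)$, $s=y_xf(x)$ and $k=(1-2\eta_x)/w_0$. Then $k\in[1,\kappa]=[1,2c-1]$. Since $\theta$ is even and $T$ is odd, the integrand of $D(u,f)$ has conditional mean
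$$\big((1-\eta_x)\psi(v)-\eta_x\psi(-v)\big)(s-v)=w_0\,\theta(v)\,G\,(s-v).$$
At $x$, the error probability of $h_u$ is $(1-cT(v))/2$, and that of $f$ is $(1-s)/2$. Taking expectations in (2) therefore gives, for all $u\in\mathcal U$ and $f\in\mathcal F$,
$$R(h_u)\le cR(f)+\frac{D(u,f)}{2w_0}. \tag{3}$$

For part (i), note that $0<\psi\le3/2$, so $0\le\phi\le3$ and $|D|\le3$. The function $\psi$ is continuous. Its slope has absolute value $\rho$ on $(-1/c,1/c)$, and at most $(1+\rho/c)/(1+1/c)\le1$ outside. Hence $\psi$ is 1-Lipschitz, and for $\lambda\in[0,1]$,
$$R_\phi^\eta\big(u+\lambda(f-u)\big)\le R^\eta_\phi(u)-\lambda D(u,f)+2\lambda^2. \tag{4}$$
If $D(u,f)>0$, the step $\lambda=D(u,f)/4$ lowers the risk by at least $D(u,f)^2/8$. So an $\varepsilon$-minimizer has $D(u,f)\le\sqrt{8\varepsilon}$ for every $f$. Substituting in (3) and taking the infimum over $f$ proves (i).

For part (ii), fix $f\in\mathcal F$ with $R(f)\le R^*+N^{-1/2}$. The integrand of $D(u,f)$ is bounded by 3 in absolute value and is 4-Lipschitz in $u(x)$. The Rademacher complexity of $\mathcal U$ equals that of $\mathcal F$, which is at most $C_0\sqrt{d/N}$ for an absolute constant $C_0$. The symmetrization, contraction and bounded differences inequalities (see [12, Sections 3 and 4] for all these facts) give, with probability at least $1-\delta$,
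$$\sup_{u\in\mathcal U}\big(D(u,f)-D_N(u,f)\big)\le8C_0\sqrt{\frac dN}+6\sqrt{\frac{\ln(1/\delta)}{2N}} .$$
The stated bound follows from (3), because $c\le1/w_0$.

Inequality (4) also holds for the empirical risk, with $D_N$ in place of $D$. Hence an empirical minimizer has $D_N(u,f)\le0$ for all $f$. To compute a suitable $u$, we use the Frank–Wolfe iteration, analysed as in [13]. Start from any member of $\mathcal F$. Given $u$, find $f$ maximizing $D_N(u,f)$. This is 0-1 risk minimization with the positive weights $\psi(\hat y_iu(x_i))$. Stop if $D_N(u,f)\le N^{-1/2}$, and otherwise move towards $f$ with step $D_N(u,f)/4$. Each move lowers the empirical risk, which lies in $[0,3]$, by more than $1/(8N)$. So there are at most $24N$ moves. ∎

**Remark 1.** Both cases of exact tolerance in [1] are visible in the bound $cR^*$. If $R^*=0$, the bound is zero for every $\beta<1/2$. If $\alpha=\beta$, then $c=1$ and $\phi(v)=1-v$. This is the linear loss of [4], which on $\mathcal F$ is twice the 0-1 loss. Theorem 1 also remains true when the noise-free label is random and the noise rate depends on both $x$ and $y$. One simply conditions on $(x,y)$ in deriving (3).

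In the model of Section II, the final classifier can be made deterministic without any assumption on $P$. Following the idea in [9], we memorize the frequent points and round the predictions elsewhere.

**Corollary 1.** *Let $N\ge2$ and $k_0=\lceil4w_0^{-2}\ln N\rceil$, and let $u$ be computed from the sample. A randomized learner can output a deterministic classifier $\hat f$ such that, for every $\varepsilon>0$,*
$$\Pr\big[R(\hat f)>R(h_u)+\varepsilon\big]\le\frac1N+\frac{k_0+2}{4N\varepsilon^2}.$$

*Proof.* Call a point *frequent* if it occurs at least $k_0$ times in the sample, and give each such point its majority label. By Hoeffding's inequality, the probability that any of these labels is wrong is at most $Ne^{-k_0w_0^2/2}\le1/N$.

Let $r$ be the smallest nonzero distance between sample points, with $r=1$ if there is none. Divide the space into a grid of cubes of diameter less than $r$. For each cube $A$, draw an independent uniform variable $U_A\in[-1,1]$. At a point $x\in A$ that is not frequent, set $\hat f(x)=\operatorname{sign}\big(cT(u(x))-U_A\big)$.

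Let $m_A$ be the probability of the non-frequent part of $A$. Given the sample, the error of $\hat f$ on non-frequent points has mean at most $R(h_u)$ and variance at most $\frac14\sum_Am_A^2$. For two fresh points $X,X'\sim P$,
$$E\sum_Am_A^2\le\Pr[X=X',\ X\text{ is not frequent}]+\Pr[0<\|X-X'\|<r].$$
In the first event, at most $k_0$ of the exchangeable points $x_1,\dots,x_N,X'$ equal $X$, and $X'$ is one of them. This has probability at most $k_0/(N+1)$. For the second event, group the sample into $\lfloor N/2\rfloor$ pairs. Then $(X,X')$ is the unique pair with the smallest nonzero distance among $\lfloor N/2\rfloor+1$ exchangeable pairs. This has probability at most $2/N$. Chebyshev's inequality, applied conditionally on the sample, completes the proof. ∎

### C. Squared Error Loss Function

It is shown in [1] that least squares with linear functions does not tolerate non-uniform noise. Over a suitably scaled convex hull, however, it has the optimal factor for moderate noise, and so does better than the 0-1 loss.

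**Theorem 2.** *Suppose $1<\kappa\le3$. For $\alpha=0$ this means $0<\beta\le1/3$. If $u$ minimizes $E(\rho u(x)-\hat y)^2$ over $\mathcal U$, then $R(h_u)\le cR^*$.*

*Proof.* Optimality of $u$ gives $E[(\hat y-\rho u(x))(f(x)-u(x))]\le0$ for all $f\in\mathcal F$. With $v,s,k$ as in the proof of Theorem 1, the conditional mean of this integrand is $w_0(k-(c-1)v)(s-v)$. Hence, by (1),
$$E\big[1-cv+(c-1)v^2\big]\le2cR(f).$$
It remains to check that $1-cv+(c-1)v^2\ge1-cT(v)$. For $v\le1/c$, this follows from $v\le T(v)$. For $v>1/c$, the right side is zero. The left side equals $(1-v)(1-(c-1)v)$, which is nonnegative because $c\le2$. ∎

### D. Lower Bounds for All Learning Rules

**Theorem 3.** *In (i) and (ii), let $\mathcal F$ contain two classifiers that differ at infinitely many points, as the linear classifiers do.*

*(i) No rule has a factor smaller than $c$.*

*(ii) If a rule has factor 1 under uniform noise of some rate $\eta_0\in[0,1/2)$, then it has no factor smaller than $\kappa$ for rates in $[\alpha,\beta]$.*

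*(iii) For every $m\ge2$, there is a family of VC dimension 1 such that no rule with outputs in the family has a factor smaller than $\kappa-(\kappa-1)/m$.*

*(iv) For every $d\ge1$, there is a family of VC dimension $d$ such that, for every rule and every $N$,*
$$\sup_{\text{problems}}\big(E\,R(\hat f_N)-cR^*\big)\ge\frac12\min\Big\{1,\frac{1}{2w_0}\sqrt{\frac dN}\Big\}-\frac12e^{-d/5}.$$

*Proof.* We use the standard fact that labels fixed at random on a large set behave like fresh random labels (compare [14]). Take finitely many disjoint infinite sets, called cells. Choose $M$ points in each cell, and let $P$ be uniform on all the chosen points. Let $W$ be a random index with finitely many values. For each value of $W$, specify a classifier $f_W\in\mathcal F$ that is constant on each cell, and a law for the pair $(y,\eta)$ on each cell.

In the *auxiliary experiment*, $W$ is drawn first. Each of the $N$ training points and one test point then receives a fresh pair $(y,\eta)$ from the law of its cell. Let $e$ be the probability that the rule mispredicts the noise-free test label, and let $r$ be the same probability for $f_W$.

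If we instead draw one independent pair for each point of the support and keep it fixed, we obtain a random problem of the kind defined in Section II. Its mean value of $R^*$ is at most $r$. The two experiments can be coupled to agree unless a point is drawn twice. Consequently,
$$\sup_{\text{problems}}\big(E\,R(\hat f_N)-\gamma R^*\big)\ge e-\gamma r-\frac{(N+1)^2}{M}, \tag{5}$$
and $M$ may be taken arbitrarily large.

For a sign $\sigma$ and $b\in[-w_1,w_0]$, let $\Pi(\sigma,b)$ be the law under which $(y,\eta)=(-\sigma,\alpha)$ with probability
$$r_b=\frac{w_0-b}{w_0+w_1},$$
and $(y,\eta)=(\sigma,\beta)$ otherwise. Under this law, the prediction $\sigma$ has error $r_b$, and
$$E\hat y=\sigma b,\qquad c\,r_b=\frac12-\frac{b}{2w_0}.$$

(i) Use one cell on which two members of $\mathcal F$ are constantly $+1$ and $-1$. Let $W$ be a uniform sign, let $f_W=W$ on the cell, and use $\Pi(W,0)$. The sample is independent of $W$, so $e=1/2=cr$. By (5), no $\gamma<c$ is a factor.

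(ii) Use the same cell, with $M=(N+1)^3$, and fix a small $b>0$. In a first experiment, the noise rate is $\eta_0$ and $Ey=b/(1-2\eta_0)$. In a second, the law is $\Pi(-1,-b)$. Both have $E\hat y=b$, so the rule predicts $-1$ at the test point with the same probability $\pi_N$ in both.

In the first experiment, comparison with the prediction $+1$ gives $e-r=\pi_Nb/(1-2\eta_0)$. By (5), factor 1 forces $\pi_N\to0$. In the second experiment we then have $e\to1-r_{-b}$, while the prediction $-1$ has error $r_{-b}$. Every factor is therefore at least
$$\frac{1-r_{-b}}{r_{-b}}=\frac{w_1-b}{w_0+b}.$$
Now let $b\to0$.

(iii) Take $m$ cells. Let $\mathcal F=\{f_1,\dots,f_m\}$, where $f_j$ is $-1$ on cell $j$ and $+1$ elsewhere. Let $W$ be uniform on $\{1,\dots,m\}$. Use $\Pi(-1,-w_0)$ on cell $W$ and $\Pi(1,w_0)$ on the other cells. Then $E\hat y=w_0$ everywhere, so the rule outputs $f_W$ with probability $1/m$. Since $r_{-w_0}=1/c$ and $r_{w_0}=0$, the error of $f_W$ is $r=1/(cm)$. Every other $f_j$ has error $(2-1/c)/m=\kappa r$. Thus $e=(\kappa-(\kappa-1)/m)\,r$, and (5) applies.

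(iv) Index $2^d$ cells by $z\in\{0,1\}^d$. For $\omega\in\{0,1\}^d$, let $f_\omega$ equal $\chi_\omega(z)=(-1)^{\omega\cdot z}$ on cell $z$, and $+1$ outside the cells. This family has VC dimension $d$. Let $W$ be uniform, and use $\Pi(\chi_W(z),b)$ on cell $z$, where $b=\min\{w_0,\frac12\sqrt{d/N}\}$.

Given the sample $S$, let $g_S(z)$ be the mean prediction of the rule on cell $z$, and put $\tilde g_S(\omega)=2^{-d}\sum_zg_S(z)\chi_\omega(z)$. Then
$$e=\tfrac12-\tfrac12(1-2r_b)\,E\,\tilde g_S(W),$$
and $\sum_\omega\tilde g_S(\omega)^2\le1$ by Parseval's identity.

Let $E_0$ denote expectation when the observed labels are independent fair signs. Relative to this law, the sample under $W=\omega$ has density $\Lambda_\omega=\prod_i(1+b\hat y_i\chi_\omega(z_i))$, where $z_i$ is the cell of $x_i$. We have $E_0\Lambda_\omega^2=(1+b^2)^N$. By the Cauchy–Schwarz inequality,
$$|E\,\tilde g_S(W)|=\Big|2^{-d}\sum_\omega E_0[\Lambda_\omega\tilde g_S(\omega)]\Big|\le(1+b^2)^{N/2}\,2^{-d/2}\le \exp(-d/5).$$
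Hence $e-cr_b\ge b/(2w_0)-\frac12\exp(-d/5)$, and (5) gives the claim. ∎

**Remark 2.** Parts (ii) and (iii) explain why the earlier analyses stop at $\kappa$. A rule with a smaller factor must in general leave the family, and it cannot have factor 1 on noise-free data. In particular, suppose a rule does not use $\beta$ and has factor $1/(1-2\beta)$ on every interval $[0,\beta]$. Letting $\beta\to0$ shows that it has factor 1 without noise, so it cannot improve on $1/(1-2\beta)$ for any $\beta$. Part (iv) shows that the remainder $\sqrt{d/N}/(1-2\beta)$ in Theorem 1, truncated at 1, also has the optimal order whenever $d\ge5\ln(4N)$.

Table I compares the two factors. Its last row is the range of non-uniform rates used in the experiments of [1].

| Noise rates | 0-1 loss ($\kappa$) | Optimal ($c$) |
|---|---|---|
| 0–10% | 1.25 | 1.125 |
| 0–30% | 2.5 | 1.75 |
| 0–40% | 5 | 3 |
| 15–30% | 1.75 | 1.375 |

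*Table I. Worst-case ratio of the noise-free error to $R^*$.*

## IV. Some Results for Several Classes

Let the labels now lie in $[K]=\{1,\dots,K\}$. A *noise model* $\mathcal Q$ assigns to each label $y$ a nonempty compact convex set $\mathcal Q_y$ of distributions on $[K]$. The label observed at $x$ is drawn from an unknown member of $\mathcal Q_{y_x}$, which may depend on $x$ in any way. Definition 1 is unchanged.

Call a random triple $(J,Y,Z)\in[K]^3$ *admissible* if the conditional law of $Z$ given $(J,Y)$ lies in $\mathcal Q_Y$. Here $J$ stands for the prediction of a competing classifier, $Y$ for the true label, and $Z$ for the observed label. Let $c(\mathcal Q)$ be the least $\gamma\ge1$ such that
$$\min_k\Pr[Y\ne k]\le\gamma\Pr[Y\ne J] \tag{6}$$
for all admissible triples in which $J$ and $Z$ are independent. Put $c(\mathcal Q)=\infty$ if there is no such $\gamma$. This number involves neither the feature space nor the family of classifiers.

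**Theorem 4.** *(i) Suppose $c(\mathcal Q)<\infty$ and, for each $j$, the sets $\{x:f(x)=j\}$, $f\in\mathcal F$, form a family of finite VC dimension. Then some rule has factor $c(\mathcal Q)$.*

*(ii) If $\mathcal F$ contains the $K$ constant classifiers, then no rule has a factor smaller than $c(\mathcal Q)$.*

*Proof.* For (ii), let $1\le\gamma<c(\mathcal Q)$ and take a triple that violates (6). Apply (5) with one cell, $W=J$ and $f_W\equiv W$. The true label and its noise distribution are drawn as in the triple, conditionally on $J$. The sample is independent of $W$, so the rule's prediction is independent of the test label. Hence $e\ge\min_k\Pr[Y\ne k]>\gamma r$.

For (i), we run exponential weights with predictions and surrogate gains chosen by a minimax argument, in the spirit of exploration by optimization [15]. Write $\gamma=c(\mathcal Q)$ and fix $\varepsilon>0$.

*Choice of predictions and gains.* Fix a distribution $t$ on $[K]$. Let $a$ range over the distributions on $[K]$, and let $g$ range over the real $K\times K$ arrays with $\sum_jt_jg(j,z)=0$ for all $z$. For the law $\mu$ of an admissible triple, put
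$$\Phi(a,g;\mu)=E_\mu\big[1-a_Y-\gamma I_{\{J\ne Y\}}-g(J,Z)\big].$$
If some vector $(\Pr_\mu[J=j,Z=z])_j$ is not a multiple of $t$, then the infimum of $\Phi$ over $g$ is $-\infty$. Otherwise $J$ and $Z$ are independent, and (6) gives $\inf_{a,g}\Phi\le0$.

The admissible laws form a compact convex set, and $\Phi$ is continuous and affine in each of $\mu$ and $(a,g)$. By the minimax theorem [16], some pair $(a,g)$ has $\Phi\le\varepsilon$ for all $\mu$. Taking $J$ and $Y$ constant, we get
$$1-a_y-\gamma I_{\{j\ne y\}}\le\sum_zQ(z)g(j,z)+\varepsilon\quad\text{for all }j,\ y\text{ and }Q\in\mathcal Q_y. \tag{7}$$
For all $t'$ in a neighbourhood of $t$, the same pair satisfies
$$\sum_jt'_jg(j,z)<\varepsilon\quad\text{for all }z. \tag{8}$$
By compactness, there is a finite list of pairs satisfying (7) such that every distribution $t'$ satisfies (8) with one of them. Assign to $t'$ the first such pair. Let $B>0$ bound $|g|$ over the list. It depends only on $\mathcal Q$ and $\varepsilon$.

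*Reduction to a finite family.* Let $n=\lfloor N/2\rfloor$, and let $d$ bound the $K$ VC dimensions. Form $\mathcal F_0\subseteq\mathcal F$ by keeping one representative for each way in which $\mathcal F$ labels the first $n$ points. Sauer's lemma gives $|\mathcal F_0|\le(n+1)^{Kd}$. For fixed $f\in\mathcal F$, the sets $\{x:f'(x)\ne f(x)\}$, $f'\in\mathcal F$, obey the same growth bound. By the VC inequality [12], the representative $f_0$ of $f$ therefore satisfies
$$E\,R(f_0)\le R(f)+O\Big(\sqrt{Kd\ln(n+1)/n}\Big).$$

*The rule.* Number the next $n$ examples $i=1,\dots,n$, and run exponential weights on $\mathcal F_0$ as follows. Before example $i$, let $t_i(x)$ be the law of $f'(x)$ when $f'$ is drawn according to the current weights. Let $(a_{i,x},g_{i,x})$ be the pair assigned to $t_i(x)$, and let $h_i$ predict according to $a_{i,x}$ at $x$. On seeing $(x_i,\hat y_i)$, give each $f'\in\mathcal F_0$ the gain $g_{i,x_i}(f'(x_i),\hat y_i)$.

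For gains in $[-B,B]$, exponential weights with the standard step size ensures that the total gain of any $f'$ exceeds the sum of the weighted mean gains by at most $B\sqrt{2n\ln|\mathcal F_0|}$ [17, Theorem 2.2]. By (8), each weighted mean gain is less than $\varepsilon$. By (7), the expected gain of $f_0$ at step $i$, given the past, is at least $R(h_i)-\gamma R(f_0)-\varepsilon$. Therefore
$$\frac1n\sum_{i=1}^nE\,R(h_i)\le\gamma\,E\,R(f_0)+2\varepsilon+B\sqrt{\frac{2Kd\ln(n+1)}n}.$$
Output $h_i$ for a uniformly random $i$. All the bounds are uniform over problems and over $f$. Taking the infimum over $f$, and letting $\varepsilon$ tend to zero slowly enough as $N$ grows, gives factor $\gamma$. ∎

We now evaluate $c(\mathcal Q)$ for two models. The second is the simple non-uniform noise of [3], where the factor $\kappa$ is proved with $\alpha=0$.

**Corollary 2.** *For every $K\ge2$, we have $c(\mathcal Q)=(1+\kappa)/2$ in each of the following cases.*

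*(a) The label is changed with probability at most $\beta<1/2$, and the wrong label has an arbitrary distribution. Here $\kappa=1/(1-2\beta)$.*

*(b) The label is changed with a probability in $[\alpha,\beta]$, where $\beta<(K-1)/K$, and the wrong label is uniform. Here $\kappa=w_1/w_0$, with $w_0=1-\frac{K\beta}{K-1}$ and $w_1=1-\frac{K\alpha}{K-1}$.*

*Proof.* Put $c=(1+\kappa)/2$ and $\Delta=1-1/c=(\kappa-1)/(\kappa+1)$.

For the lower bound, let $J$ be uniform on $\{1,2\}$. With probability $\kappa/(\kappa+1)$, take $Y=J$ and the largest noise rate. Otherwise take $Y=3-J$ and the smallest rate. In case (a), let the noise only exchange the labels 1 and 2. Then $Z$ is independent of $J$, because $(1-\beta)\kappa/(\kappa+1)=1/2$ in (a) and $\kappa w_0=w_1$ in (b). Now (6) reads $1/2\le\gamma/(\kappa+1)$.

For the upper bound, fix the law $q$ of $Z$, and order the labels so that $q_1\ge q_2\ge\cdots$. Call a distribution $p$ *compatible* if $q=\sum_yp_yQ_y$ for some $Q_y\in\mathcal Q_y$. When $J$ and $Z$ are independent, the law of $Y$ given any value of $J$ is compatible. It thus suffices to find $a\in[0,1]$ such that
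$$\ell(p):=1-ap_1-(1-a)p_2\le c\,(1-\max_jp_j)\quad\text{for all compatible }p. \tag{9}$$
Averaging (9) over $J$ then gives (6).

Let $\xi$ and $\xi'$ be the maxima of $p_1-p_2$ and of $p_2-p_1$ over the compatible distributions, attained at $p$ and $p'$ respectively. We claim that $\xi+\xi'\le2\Delta$.

- In (a), a distribution is compatible exactly when it is coordinatewise at most $\bar q=q/(1-\beta)$. The entries of $\bar q$ sum to $1+\Delta$. So each coordinate of $p$ and $p'$ differs by at most $\Delta$, and the claim follows.
- In (b), compatibility gives $q_k-q_l=w^{(k)}p_k-w^{(l)}p_l$ with $w^{(k)},w^{(l)}\in[w_0,w_1]$. Hence $w_0p_1-w_1p_2\le q_1-q_2\le w_1p'_1-w_0p'_2$, so $p_1+p'_2\le\kappa(p_2+p'_1)$. Rearranging gives $\xi+\xi'\le\Delta(p_1+p_2+p_1'+p_2')\le2\Delta$.

Next choose $a\in[0,1]$ such that
$$(1-a)\xi\le(c-1)\frac{1-\xi}2,\qquad a\xi'\le(c-1)\frac{1-\xi'}2 .$$
If $\xi'\le0$, take $a=1$, and if $\xi\le0$, take $a=0$. Otherwise such an $a$ exists because
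$$\frac{1-\xi}{2\xi}+\frac{1-\xi'}{2\xi'}\ge\frac2{\xi+\xi'}-1\ge\frac1\Delta-1=\frac1{c-1}.$$
For any compatible $p$, we have $1-p_1\ge(1-\xi)/2$, and so
$$\ell(p)\le1-p_1+(1-a)\xi\le c(1-p_1).$$
In the same way, $\ell(p)\le c(1-p_2)$. It remains to show that $\ell(p)\le c(1-p_j)$ when $j\ge3$ and $p_j>\max(p_1,p_2)$.

In (b), put $m=\min(p_1,p_2)$. Since $q_j\le\min(q_1,q_2)$, we have $p_j\le\kappa m$. Also $2m\le1-p_j$. Thus
$$\ell(p)\le1-m\le1-p_j+(\kappa-1)m\le c(1-p_j).$$

In (a), we have $p_j\le\min(\bar q_1,\bar q_2)$. Suppose first that $p_1+p_2\ge p_j$. Replace $(p_1,p_2)$ by $(p_j,\,p_1+p_2-p_j)$, or by the reverse pair. Both resulting distributions are compatible, and by the previous step both have $\ell\le c(1-p_j)$. Since $p$ lies on the segment between them and $\ell$ is affine, the same bound holds for $p$. Suppose instead that $p_1+p_2<p_j$. Then
$$p_j<(\bar q_1-p_1)+(\bar q_2-p_2)\le\Delta,$$
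so $c(1-p_j)\ge1\ge\ell(p)$. This proves (9). ∎

## V. Conclusion

We have determined how much non-uniform label noise must cost when the family of classifiers does not contain the true labeling rule. Minimizing the 0-1 risk can multiply the best error by $\kappa$. The optimal factor is $(1+\kappa)/2$, and for two classes it is attained by risk minimization under an explicit loss. The same factor is optimal for two standard multiclass models, and (6) characterizes the optimum for every compact convex noise model.

The improvement requires a bound on the noise rates and a classifier from outside the family, and Theorem 3 shows that neither requirement can be dropped. Our two-class procedure calls a weighted 0-1 risk minimizer, so it inherits the computational difficulty of that problem. The multiclass rule is less explicit, and we have not optimized its rate of convergence. It would be useful to find a multiclass loss function in closed form that attains the optimal factor.
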